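# Token Attraction in Mamba Dynamics without Symmetry, Positivity or Shared Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. proved that, in the continuous-depth limit of Mamba, the tokens of almost every prompt converge exponentially to plus or minus the first token. They assume that the input-output matrix is symmetric, that the first token has positive self-interaction, and that all channels share their gates. We show what happens when each assumption is dropped. For shared gates and an arbitrary matrix, the early tokens converge to an explicit Gram–Schmidt orthogonalization of the prompt, and the first token with a positive pivot attracts all later ones. At Gaussian initialization with state dimension $N$, such a token exists with probability $1-2^{-N}$, and it is the first token with probability $1/2$. For channel-dependent gates, where the first token itself moves, we prove attraction under an explicit condition independent of the length and the width. For diagonal gates of any strength and the identity matrix, we find the exact decay rate at which attraction breaks down.

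## 1 Introduction

Mamba [2, 3] replaces attention by a recurrence whose coefficients depend on the input. If depth is treated as time, the normalized tokens of a deep model become interacting particles on a sphere. This viewpoint explains clustering in Transformers [5, 6], and it has since been applied to Mamba [7, 1].

Nguyen, Nguyen-Nhat, Pham, Do, Nguyen and Vo [1, Theorem 3.6] proved that, for almost every choice of the later tokens, all tokens converge exponentially to $\pm x_1(0)$. They make three assumptions:

- **(H1)** The input-output matrix $S$ is symmetric.
- **(H2)** The first token satisfies $x_1(0)^\top Sx_1(0)>0$.
- **(H3)** All channels have the same step size and the same decay rate.

Each is restrictive. The matrix $S$ is a product of two independently learned matrices, so (H1) is exceptional and (H2) has no preferred sign. Assumption (H3) makes the interactions scalar and freezes the first token. It therefore excludes the setting of [1, Theorem 3.5], in which the first token travels to a coordinate vector. Later work [8] allows non-symmetric $S$, but keeps (H3) and requires positive interactions between the sign-adjusted initial tokens.

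### 1.1 Our Contributions

- **We remove (H1) and (H2).** The attracting token is determined by the pivots of the matrix $(x_i(0)^\top Sx_j(0))_{i,j}$, and its limit and the convergence rate are explicit (Theorem 3.1). The theorem of [1] is the case of symmetric $S$ and positive first pivot.
- **We remove (H3).** Suppose the first token converges to a point with positive self-interaction, and the step sizes satisfy an explicit closeness condition. Then it attracts the other tokens if and only if the channels supporting its limit share one decay rate (Theorem 3.3).
- **We find a sharp threshold.** In the setting of [1, Theorem 3.5] with $S=I$, and for every gate strength, attraction holds below a critical decay rate and fails above it (Theorem 3.4).

**Why a different argument is needed.** The proof in [1] keeps symmetric pairwise interactions positive, shows that every exceptional trajectory converges to an equilibrium, and linearizes there. Without (H2), no positivity is available at the start. Without (H3), exceptional trajectories are not known to converge.

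**Our approach.** With shared gates, the span of the first $l$ tokens is conserved for each $l$, and this identifies the limits. To control exceptional trajectories, we lift each token to a homogeneous equation in $\mathbb R^D$. An invariant cone then confines them to a Lipschitz graph, whether or not they converge.

**Organization.** Section 2 fixes the model, Section 3 states the results, and Section 4 applies them to random weights. Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Mamba Dynamics on the Sphere

### 2.1 Background – the S6 Flow

Let $D,L\ge2$, $\mathbb S=\mathbb S^{D-1}$, $P_x=I-xx^\top$ and $f(s)=\ln(1+e^s)$. An S6 layer has matrices $S_B,S_C\in\mathbb R^{N\times D}$. Each channel $d$ has a step-size vector $\alpha_d\in\mathbb R^D$ and a decay rate $a_d>0$. Put
$$S=S_C^\top S_B,\qquad q(x)=x^\top Sx,\qquad \Delta_d(x)=f(\alpha_d\cdot x),$$
$$\Lambda(x)=\operatorname{diag}(\Delta_d(x)),\qquad E(x)=\operatorname{diag}(e^{-a_d\Delta_d(x)}).$$
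Unrolling the recurrence [4] and normalizing gives the system of [1, (6)] on $\mathbb S^L$:
$$\dot x_l=P_{x_l}\Big(\sum_{j=1}^{l}(x_l^\top Sx_j)\,E(x_l)\cdots E(x_{j+1})\Lambda(x_j)x_j\Big),\qquad l=1,\dots,L.\tag{1}$$
Parameters do not depend on time. We call $\mathbf x(0)=(x_1(0),\dots,x_L(0))$ the *prompt*. Null sets refer to surface measure. Constants in $\lesssim$ may depend on the prompt but not on $t$.

### 2.2 Shared Gates

Under (H3), write $\alpha$, $a$ and $\Delta$ for the common values. Then (1) becomes
$$\dot x_l=\sum_{j<l}c_{lj}(\mathbf x)(x_l^\top Sx_j)P_{x_l}x_j,\qquad c_{lj}=\Delta(x_j)\,e^{-a\sum_{i=j+1}^l\Delta(x_i)}.\tag{2}$$
Our analysis of (2) uses only that
$$c_{lj}=g(x_l)\,b_{lj}(x_1,\dots,x_{l-1})\quad\text{with $g$ and $b_{lj}$ smooth and positive.}\tag{3}$$
It therefore covers every $a\in\mathbb R$. It also covers the variant displayed in [1, (11)], whose first factor is $\Delta(x_l)$.

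## 3 Theoretical Results

### 3.1 The First Token with a Positive Pivot Attracts

Define
$$F_l=\operatorname{span}(x_1(0),\dots,x_l(0)),\qquad G_l=\big(x_i(0)^\top Sx_j(0)\big)_{i,j\le l},\qquad p_l=\frac{\det G_l}{\det G_{l-1}},$$
with $F_0=\{0\}$ and $\det G_0=1$. The $p_l$ are the pivots of Gaussian elimination, and $p_1=q(x_1(0))$.

If $G_{l-1}$ is invertible, there is a unique vector
$$u_l\in x_l(0)+F_{l-1}\quad\text{with}\quad u_l^\top Sv=0\ \text{ for all }v\in F_{l-1}.$$
Suppose $G_1,\dots,G_{l-1}$ are invertible. The matrix $(u_i^\top Su_j)_{i,j\le l}$ is triangular and has the same leading minors as $G_l$, so $q(u_l)=p_l$. When $p_l\ne0$, set $\xi_l=u_l/|u_l|$. Finally, let $r=\operatorname{rank}S$.

**Theorem 3.1 (Attraction for an arbitrary input-output matrix).** *Consider (2) with any real matrix $S$.*

*(i) Suppose $p_1,\dots,p_{k-1}<0<p_k$. Then $x_l(t)\to\xi_l$ for $l\le k$. For almost every $(x_{k+1}(0),\dots,x_L(0))$, there are signs $s_l$ such that*
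$$\sum_{l\le k}|x_l(t)-\xi_l|+\sum_{l>k}|x_l(t)-s_l\xi_k|\lesssim e^{-\lambda t}\quad\text{for every }\lambda<\lambda_*.$$
*With $\mathbf x_*$ the limit configuration, $\lambda_*$ is the smallest of the positive numbers*
$$c_{lj}(\mathbf x_*)\,|q(\xi_j)|\quad(j<l\le k),\qquad q(\xi_k)\sum_{j=k}^{l-1}c_{lj}(\mathbf x_*)\quad(l>k).\tag{4}$$

*(ii) For almost every prompt with $p_1,\dots,p_{\min(L,r)}<0$, the first $\min(L,D)$ tokens converge exponentially to linearly independent limits. If $r<D$, every token after the $r$-th converges exponentially to a point of $\ker S^\top$. If $r=D$ and $S$ is symmetric, the remaining tokens also converge exponentially.*

*(iii) If $S$ is not skew-symmetric, almost every prompt falls under (i) or (ii).*

In case (i) we call token $k$ the *anchor*.

**Proof strategy.**

*Step 1 (conserved spans).* Token $l$ stays in $F_l$. While the pivots are negative, it is repelled from the earlier tokens and converges to $\xi_l$.

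*Step 2 (triangular spectrum).* After the anchor, each token follows a normalized linear flow, up to a change of time and a vanishing error. The matrix of this flow has exactly one positive eigenvalue, with eigenvector $\xi_k$.

*Step 3 (invariant cone).* Lemma B.1 shows that the token converges to $\pm\xi_k$ unless it starts on a Lipschitz hypersurface.

**Corollary 3.2.** *Consider (2), with $S$ not skew-symmetric.*

*(a) For almost every prompt, all tokens converge to $\pm x_1(0)$ if and only if $q(x_1(0))>0$.*

*(b) Suppose $S$ is symmetric, with at least one positive eigenvalue and exactly $n_-<L$ negative ones. Then almost every prompt has an anchor, and $k\le n_-+1$.*

For example, let $S=\operatorname{diag}(-1,1)$ and $x_1(0)=e_1$. All later tokens almost surely converge to $\pm e_2$, orthogonally to the first token.

**Remark (Rates and basins).** Keeping only $j=l-1$ in the sums in (4) bounds $\lambda_*$ below independently of $L$. For $k=1$,
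$$\lambda_*\ge q(x_1(0))\,f(-|\alpha|)\,e^{-|a|f(|\alpha|)}.$$
Given the earlier tokens, the exceptional set for each token $l>k$ is bi-Lipschitz to $\mathbb S^{D-2}$. Each of the $2^{L-k}$ sign patterns has positive measure.

**Remark (Skew-symmetric matrices).** The exclusion in (iii) is necessary. For skew-symmetric $S$, the token $x_2(t)$ is a positive multiple of $x_2(0)+\varphi(t)x_1$, where $\varphi(0)=0$ and $\dot\varphi=c_{21}\,x_2(0)^\top Sx_1$. For $S\ne0$, it generically approaches $\pm x_1$ only at the rate $1/t$.

### 3.2 Channel-Dependent Gates

We now return to the full system (1).

**Theorem 3.3 (Attraction by a moving first token).** *Let $S$, $\alpha_d$ and $a_d>0$ be arbitrary. Fix $x_1(0)$ such that $x_1(t)\to\zeta$ with $\gamma=q(\zeta)>0$. Let $J=\{d:\zeta_d\ne0\}$, choose $m\in J$, and put $\rho=|\alpha_m|$.*

*(i) If $a_d$ is not constant on $J$, then $x_2(t)$ converges to neither $\zeta$ nor $-\zeta$, whatever its initial value.*

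*(ii) Suppose $a_d=a_m$ on $J$ and*
$$\varepsilon:=\max_d|\alpha_d-\alpha_m|<\frac{\gamma^2}{20\|S\|^2}\cdot\frac{f(-\rho)\,e^{-a_mf(\rho)}}{(1+a_m)(1+\rho)}.\tag{5}$$
*Then, for almost every $(x_2(0),\dots,x_L(0))$, every token converges to $\zeta$ or $-\zeta$. The convergence is exponential if that of $x_1$ is.*

Condition (5) does not involve $L$, $D$, or the decay rates outside $J$. If $\zeta=\pm e_m$, the requirement on the decay rates is automatic. Such a $\zeta$ attracts an open set of first tokens exponentially whenever $S_{mm}>0$ and $(\alpha_m-\alpha_d)\cdot\zeta>0$ for all $d\ne m$. Indeed, the linearization has the eigenvalues $\gamma(\Delta_d(\zeta)-\Delta_m(\zeta))$.

**Remark (Sensitivity to the decay rates).** Keep the $\alpha_d$ equal and make the $a_d$ pairwise distinct, by an arbitrarily small amount. The first token is still frozen. By (i), the conclusion of [1, Theorem 3.6] now fails unless $x_1(0)$ is a signed coordinate vector.

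### 3.3 A Sharp Threshold for Diagonal Gates

Let $S=I$ and $\alpha_d=\beta e_d$, with any $\beta>0$. Up to coordinate reflections, $\beta=1$ gives the gates of [1, Theorem 3.5]. For $a>0$ and $|s|\le1$, define
$$h_{\kappa}(s)=f(\beta s)+\kappa e^{-af(\beta s)}-f\big(\beta\sqrt{1-s^2}\big),\qquad \kappa_*=\min\Big\{f(\beta),\frac{f(-\beta)}{1-e^{-af(-\beta)}}\Big\}.\tag{6}$$
The function $\Theta(a)=\min_{|s|\le1}h_{\kappa_*}(s)$ is continuous and strictly decreasing. Its limit as $a\to0$ is at least $f(-\beta)>0$, and $h_{\kappa_*}(0)<0$ for large $a$. Hence $\Theta$ has a unique zero $a_c(\beta)\in(0,\infty)$. Numerically, $a_c(1)\approx0.94$.

Let $\mathcal O_m$ be the set of prompts whose first token has its $m$-th coordinate positive and larger than all its other coordinates.

**Theorem 3.4 (Critical decay rate).** *Consider (1) with $S=I$ and $\alpha_d=\beta e_d$. On $\mathcal O_m$, the first token converges exponentially to $e_m$.*

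*(i) If $a_m<a_c(\beta)$, then for every $L$ and almost every prompt in $\mathcal O_m$, all tokens converge exponentially to $\pm e_m$.*

*(ii) If $a_m>a_c(\beta)$, then for all large $L$ there is a nonempty open subset of $\mathcal O_m$ on which some token stays a fixed positive distance from $\pm e_m$.*

The picture proposed in [1, Observation 3.1] is that the first token moves to a coordinate vector and the others follow. In this model it is correct below $a_c$ and false above it.

**Remark (Condition (5) is nearly optimal in the decay rate).** In this family, (5) holds for $\beta\le c\,2^{-a_m}/(1+a_m)$, with an absolute constant $c>0$. If $a_m\ge2$ and $\beta\ge3\cdot2^{-a_m}$, then $f(\beta)\ge\ln2+\beta/2$ gives $h_{\kappa_*}(0)<0$, so attraction fails.

## 4 An Application – Locating the Anchor at Random Initialization

**Proposition 4.1.** *Consider (2) with $N\le D$ and $L>N$. Let $S_B,S_C$ have independent standard Gaussian entries, and let the prompt be independent of them and have a density. For $1\le j\le N$, token $j$ is the anchor with probability $2^{-j}$. The tokens therefore collapse onto an anchor, as in Theorem 3.1(i), with probability $1-2^{-N}$.*

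*Proof.* Condition on the prompt. Write the matrix of its first $N$ tokens as $QT$, where $Q$ has orthonormal columns and $T$ is upper triangular and invertible. The leading minors of $G_N$ have the same signs as those of $(S_CQ)^\top(S_BQ)$. The two factors are independent Gaussian $N\times N$ matrices, so these minors are almost surely nonzero.

Negating column $j$ of $S_CQ$ preserves the law and flips the sign of the $j$-th pivot alone. The signs of $p_1,\dots,p_N$ are thus independent and uniform. Since $r=N$ almost surely, Theorem 3.1 gives the claim. ∎

Here (H1) holds with probability zero and (H2) with probability $1/2$. Theorem 3.1 also describes the hidden attention $c_{lj}\,x_l^\top Sx_j$ from token $l$ to an earlier token $j$. It tends to zero if $j<k$, and to a nonzero limit if $j\ge k$. In this model, attention to the first token therefore vanishes half of the time.

## 5 Conclusion and Limitation

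With shared gates, the attracting token is selected by the first positive pivot of the prompt. With channel-dependent gates, attraction depends on the decay rates and has a sharp threshold in a natural family.

**Limitation.** We treat constant parameters and continuous depth, and report no experiments. Theorem 3.1 makes no claim about tokens beyond the $D$-th when $S$ is invertible and non-symmetric and all $D$ pivots are negative. That case cannot occur if $N<D$. Theorem 3.3 assumes that the first token converges, and its constant is not optimized. Theorem 3.4 does not decide the case $a_m=a_c$.

## References

[1] T. T. Nguyen, M.-K. Nguyen-Nhat, D.-T. Pham, H.-S. Do, T. M. Nguyen, T. N. Vo. First-token attraction in Mamba dynamics. arXiv:2611.08303, 2026.

[2] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. COLM, 2024.

[3] T. Dao, A. Gu. Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality. ICML, 2024.

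[4] A. Ali, I. Zimerman, L. Wolf. The hidden attention of Mamba models. arXiv:2403.01590, 2024.

[5] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. arXiv:2305.05465, 2023.

[6] N. Karagodin, Y. Polyanskiy, P. Rigollet. Clustering in causal attention masking. NeurIPS, 2024.

[7] T. N. Vo et al. Demystifying the token dynamics of deep selective state space models. ICLR, 2025.

[8] A. Cheng, A. Eslamian, J. Cheng, M. Zargham, Q. Cheng. Finite-depth analysis and simple training-free tangent-step control for Mamba. arXiv:2612.49810.

[9] Á. Rodríguez Abella, J. P. Silvestre, P. Tabuada. Consensus is all you get: The role of attention in transformers. ICML, 2025.

[10] T. T. Nguyen, D.-T. Pham, H.-S. Do, T. M. Nguyen, T. N. Vo. Two-clustering regime of token dynamics in causal attention. arXiv:2611.18088, 2026.

[11] J. Yi. Attention can hold tokens apart: Stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.

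[12] T. D. Sanger. Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks* 2, 1989.

[13] M. Miklavčič. A sharp condition for existence of an inertial manifold. *J. Dynam. Differential Equations* 3, 1991.

[14] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[15] J. McCammond, G. Paolini. Factoring isometries of quadratic spaces into reflections. arXiv:2103.02507, 2021.

## Appendix A. Related Works

**Token dynamics in Mamba.** Vo et al. [7] studied one-dimensional tokens without normalization. The spherical model is from [1], which also treats exponentially convergent parameters with symmetric $S$. Cheng et al. [8] prove finite-depth bounds for shared gates. They also write the update as a matrix acting on the current token, as we do in (9). Their Section 2.2 reports a local exponential stability theorem for consensus, due to Silvestre et al. To our knowledge, attraction by a later token and almost global attraction for channel-dependent gates are new.

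**Causal attention.** Induction along the sequence is used in [6, 9, 1]. A scalar non-autonomous equation with at most one exceptional trajectory appears in [10, Theorem 3.1], and is a one-dimensional relative of Lemma B.1. Yi [11] found attractors away from the first token's axis in causal attention. Theorem 3.4(ii) is an analogue for Mamba.

**Borrowed tools.** The cone argument goes back to Hadamard and Perron, and its gap condition is familiar from inertial manifolds [13]. We add a state-dependent clock to handle the gate $g(x_l)$. Orthogonalization by triangular dynamics is classical in Hebbian learning [12]. Lemma B.2 is a form of Wall's triangular basis lemma (see [15]). Lemma B.3 adds a rate to the ratio argument behind [1, Theorem 3.5].

## Appendix B. Proofs

We use three standard facts.

**(F1)** If all eigenvalues of $A$ have real part below $\nu$, then $\langle Av,v\rangle\le\nu\langle v,v\rangle$ for some inner product. In particular, suppose $A(t)\to A$, all eigenvalues of $A$ have negative real part, and $\inf_tg(t)>0$. Then the solutions of $\dot v=g(t)A(t)v$ decay exponentially.

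**(F2)** Consider a smooth autonomous equation on a compact manifold. The limit of a convergent trajectory is an equilibrium, so the velocity tends to zero. If all eigenvalues at an equilibrium have real part below $-\lambda<0$, nearby trajectories approach it like $Ce^{-\lambda t}$ times their initial distance. If some eigenvalue has positive real part, the points converging to it form a null set. This follows from the center-stable manifold theorem [14, Theorem III.7].

**(F3)** The equation of token $l$ involves only tokens $1,\dots,l$. Jacobians are therefore block triangular. By Fubini's theorem, we may discard a null set of $x_l(0)$ for each choice of the earlier tokens.

### B.1 The Cone Lemma

Let $\mathbb R^D=U\oplus H$ with $U\neq\{0\}$, and let the matrix $M$ preserve both summands. Assume that $M=\mu I$ on $U$, and that $\langle Mv,v\rangle_H\le\nu|v|_H^2$ for some inner product on $H$. Put $\|z\|_*=\max(|z_U|,|z_H|_H)$. Consider
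$$\dot y=g(y)\,P_y\Phi(\pi(t),y),\qquad y\in\mathbb S.\tag{7}$$
Here $g>0$ and $\Phi$ are smooth, and $\pi$ is a smooth curve in a product of spheres with $\pi(t)\to\pi_*$ and $\dot\pi(t)\to0$. In every application, $\pi=(x_1,\dots,x_{l-1})$, so $\dot\pi\to0$ follows from (F2).

**Lemma B.1.** *Suppose $\Phi(\pi_*,y)=My+\Psi(y)$ on $\mathbb S$. Assume that $\Psi:\mathbb R^D\to\mathbb R^D$ is positively homogeneous of degree one, vanishes on $U$, and is $\theta$-Lipschitz for $\|\cdot\|_*$, with $2\theta<\mu-\nu$. Then there is a null set $\Sigma\subset\mathbb S$ with the following properties.*

*(a) If $y(0)\notin\Sigma$, then $\operatorname{dist}(y(t),U)\to0$. If, in addition, $\pi(t)\to\pi_*$ exponentially, then $y(t)$ converges exponentially to a point of $U$.*

*(b) If $U=\mathbb R\xi$ with $|\xi|=1$, then $\Sigma$ is bi-Lipschitz to $\mathbb S^{D-2}$. Its complement is the union of the basins of $\xi$ and $-\xi$, which are open and nonempty.*

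*Proof.* Subtracting $\nu y$ from $\Phi$ does not change (7), so we may assume $\nu=0$ and $\mu>2\theta$. For $z\ne0$ define
$$B(t,z)=|z|\big[\Phi(\pi(t),z/|z|)-\Phi(\pi_*,z/|z|)\big],\qquad \chi(z)=1/g(z/|z|),$$
and set $B(t,0)=0$. By smoothness, there is a constant $C$ such that $B(t,\cdot)$ is Lipschitz for $\|\cdot\|_*$ with constant $\epsilon(t):=C|\pi(t)-\pi_*|$, and
$$\|\partial_tB(t,z)\|_*\le C|\dot\pi(t)|\,\|z\|_*,\qquad \|z\|_*\,|\chi(z)-\chi(\tilde z)|\le C\|z-\tilde z\|_*.$$
Choose $\eta>0$, and then $\omega>0$, so that
$$\theta_1:=\theta+\omega+\omega/\eta\quad\text{satisfies}\quad 2\theta_1+\eta C<\mu.$$
Choose $T$ such that $\epsilon(t)\le\omega$ and $C|\dot\pi(t)|\le\omega$ for $t\ge T$. The flow from time $0$ to time $T$ is a diffeomorphism, so we may start at time $T$.

With a new time $\tau\ge0$, consider
$$z'=Mz+\Psi(z)+B(t,z),\qquad t'=\chi(z),\qquad t(0)=T.\tag{8}$$
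Nonzero solutions exist for all $\tau$ and never vanish, and $t-T$ is comparable to $\tau$. As a function of $t$, the vector $z/|z|$ solves (7). The norms below are locally Lipschitz in $\tau$, and the differential inequalities hold almost everywhere.

*Step 1 (trajectories that enter the cone).* Put $A_U=|z_U|$ and $A_H=|z_H|_H$. While $A_U\ge A_H$, we have
$$\|\Psi(z)\|_*=\|\Psi(z)-\Psi(z_U)\|_*\le\theta A_H,$$
and hence
$$A_U'\ge\mu A_U-\theta A_H-\epsilon A_U,\qquad A_H'\le\theta A_H+\epsilon A_U.$$
Thus $A_U-A_H$ increases there, and the cone $\{A_U>A_H\}$ is forward invariant. Inside it, $\sigma=A_H/A_U$ satisfies
$$\sigma'\le-(\mu-2\theta)\sigma+2\epsilon(t).$$
So $\sigma\to0$, and the convergence is exponential if that of $\pi$ is. Since $P_y\Phi(\pi_*,y)=0$ on $U\cap\mathbb S$, we have $|\dot y|\lesssim\sigma+\epsilon$. This proves (a) for every trajectory that enters the cone.

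*Step 2 (the other trajectories lie on a graph).* Let $\mathcal Z$ be the set of $z(0)\ne0$ whose trajectory never enters the cone. It is closed in $\mathbb R^D\setminus\{0\}$ and invariant under positive scaling. Along such a trajectory, $\|z\|_*=A_H$, so $(\|z\|_*)'\le\theta_1\|z\|_*$.

Take two such trajectories $(z,t)$ and $(\tilde z,\tilde t)$, and put
$$X=|z_U-\tilde z_U|,\qquad Y=|z_H-\tilde z_H|_H,\qquad Z=\eta\|z\|_*\,|t-\tilde t|.$$
Then $Z(0)=0$. Suppose that $X(0)>Y(0)$. While $X\ge\max(Y,Z)$, the terms $\Psi+B$ in the two equations differ in norm by at most
$$(\theta+\omega)X+\omega\|z\|_*|t-\tilde t|\le\theta_1X.$$
Consequently,
$$X'\ge(\mu-\theta_1)X,\qquad Y'\le\theta_1X,\qquad Z'\le(\theta_1+\eta C)X.$$
Both $X-Y$ and $X-Z$ increase, so $X>\max(Y,Z)$ for all $\tau$. Hence $X\ge X(0)e^{(\mu-\theta_1)\tau}$. This contradicts $X\le\|z\|_*+\|\tilde z\|_*\lesssim e^{\theta_1\tau}$.

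Thus $X(0)\le Y(0)$. In other words, $\mathcal Z$ is the graph of a $1$-Lipschitz map from a subset of $H$ to $U$. It is null in $\mathbb R^D$ by Fubini's theorem. By scaling invariance, $\mathcal Z\cap\mathbb S$ is null in $\mathbb S$. Let $\Sigma$ be its preimage at time $0$.

*Step 3 (the case $U=\mathbb R\xi$).* The cone has two components. The initial points whose trajectories enter them form two disjoint open sets, on which $y\to\xi$ and $y\to-\xi$ respectively. Every line $v+\mathbb R\xi$ with $v\in H\setminus\{0\}$ meets both sets, so it also meets $\mathcal Z$. Therefore $\mathcal Z$ is the graph of a positively homogeneous Lipschitz function on all of $H\setminus\{0\}$. This gives (b). ∎

By (F1), the lemma applies with $\Psi=0$ whenever $\mu$ is a real semisimple eigenvalue of $M$ and all other eigenvalues have smaller real part.

### B.2 Shared Gates

**Lemma B.2.** *If $S$ is not skew-symmetric, then $\det G_l\ne0$ for all $l\le\min(L,r)$ and almost every prompt.*

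*Proof.* Let $\mathsf b$ be a bilinear form of rank $r$ on a real vector space, whose quadratic form $q$ is nonzero. We show by induction on $r$ that there are $v_1,\dots,v_r$ with $q(v_i)\ne0$ and $\mathsf b(v_i,v_j)=0$ for $i>j$.

If $q(v_1)\ne0$, the hyperplane $V'=\{y:\mathsf b(y,v_1)=0\}$ is a complement of $v_1$. The matrix of $\mathsf b$ is block triangular for this splitting, so $\mathsf b|_{V'}$ has rank $r-1$. For $r\ge2$, it remains to choose $v_1$ so that $q|_{V'}\ne0$.

If $q|_{V'}=0$, the linear form $\mathsf b(\cdot,v_1)$ divides $q$. Up to scalars, $q$ has at most two linear factors. Since $r\ge2$, the vectors $v$ for which $\mathsf b(\cdot,v)$ is a multiple of a given factor form a proper subspace. Choose $v_1$ outside these subspaces and outside $\{q=0\}$. This completes the induction.

Thus $\det G_l$ is a nonzero polynomial, homogeneous in each token. Its zero set in $\mathbb S^l$ is null. ∎

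**Proof of Theorem 3.1.** Part (iii) follows from Lemma B.2. By (3), system (2) reads
$$\dot x_l=g(x_l)P_{x_l}M_l(t)x_l,\qquad M_l(t)z=\sum_{j<l}b_{lj}\,\big(z^\top Sx_j(t)\big)\,x_j(t).\tag{9}$$
Hence $x_l=z_l/|z_l|$, where
$$\dot z_l=g(x_l(t))M_l(t)z_l,\qquad z_l(0)=x_l(0).$$
By induction on $l$, the range of $M_l(t)$ lies in $F_{l-1}$, and
$$z_l(t)\in x_l(0)+F_{l-1},\qquad x_l(t)\in F_l.\tag{10}$$
Once the tokens before $l$ are known to converge, we write $M$ for the limit of $M_l(t)$ and $b^*_{lj}>0$ for the limit of $b_{lj}$.

*Step 1 (tokens up to the anchor).* Suppose $p_1,\dots,p_{l-1}<0$ and $p_l\neq0$. We show by induction that $x_l\to\xi_l$ exponentially. For $l=1$, we have $x_1\equiv\xi_1$.

For $l>1$, write $z_l=u_l+v$, where $v\in F_{l-1}$ by (10). All earlier tokens lie in $F_{l-1}$ at all times, so $M_l(t)u_l=0$. Thus $\dot v=g(x_l)M_l(t)v$. For $i<l$,
$$M\xi_i=\sum_{j=i}^{l-1}b^*_{lj}\,(\xi_i^\top S\xi_j)\,\xi_j.$$
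So $M|_{F_{l-1}}$ is triangular, with diagonal entries $b^*_{li}q(\xi_i)<0$. By (F1), $v\to0$ exponentially, which proves the claim.

*Step 2 (tokens after the anchor).* In case (i), let $l>k$. Assume that $x_j\to s_j\xi_k$ for $k\le j<l$, with $s_k=1$. Then
$$Mz=\sum_{j<k}b^*_{lj}(z^\top S\xi_j)\xi_j+\Big(\sum_{j=k}^{l-1}b^*_{lj}\Big)(z^\top S\xi_k)\xi_k.$$
The range of $M$ lies in $F_k$, and $M|_{F_k}$ is triangular in the basis $\xi_1,\dots,\xi_k$. The eigenvalues of $M$ are:

- the negative numbers $b^*_{lj}q(\xi_j)$, for $j<k$;
- zero, with multiplicity $D-k$;
- the simple eigenvalue $\mu=q(\xi_k)\sum_{j=k}^{l-1}b^*_{lj}>0$, with eigenvector $\xi_k$.

Lemma B.1 with $U=\mathbb R\xi_k$ and $\Psi=0$ gives $x_l\to\pm\xi_k$ outside a null set of $x_l(0)$. Induction and (F3) give the convergence in (i). Lemma B.1(b) gives the description of the basins in Section 3.1.

*Step 3 (the rate).* By (10), the trajectory lies in the invariant manifold
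$$\{\xi_1\}\times\prod_{l=2}^k(\mathbb S\cap F_l)\times\mathbb S^{L-k}.$$
Suppose $My_*=\mu y_*$ with $|y_*|=1$. The linearization of $g(y)P_yMy$ at $y_*$ has the eigenvalues $g(y_*)(\mu'-\mu)$, where $\mu'$ runs over the remaining eigenvalues of $M$.

For $l\le k$, restrict to $F_l$ and take $\mu=0$. This gives the eigenvalues $c_{lj}(\mathbf x_*)q(\xi_j)$, $j<l$. For $l>k$, Step 2 gives real eigenvalues that are at most $-q(\xi_k)\sum_{j=k}^{l-1}c_{lj}(\mathbf x_*)$. Now (F2) and (F3) give the rate (4).

*Step 4 (no positive pivot).* In case (ii), Step 1 treats the first $\min(L,r)$ tokens. Let $l>r$.

First suppose $r<D$, and put $K=\ker S^\top$. Since $G_r$ is invertible, $\mathbb R^D=F_r\oplus K$. Assume inductively that tokens $r+1,\dots,l-1$ converge exponentially to points of $K$.

Every $M_l(t)$ vanishes on $K$, so it induces a map on $\mathbb R^D/K$. The limit of these maps is triangular in the basis $\xi_1,\dots,\xi_r$, with diagonal entries $b^*_{lj}q(\xi_j)<0$. By (F1), the class of $z_l$ in the quotient decays exponentially, and so does $\dot z_l$. Hence $z_l$ converges exponentially to a point of $K\cap(x_l(0)+F_{l-1})$.

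If $l\le D$, then $x_l(0)\notin F_{l-1}$ for almost every prompt. The limit then lies in $F_l\setminus F_{l-1}$, which gives both convergence of $x_l$ and linear independence. If $l>D$, note that $0$ is a semisimple eigenvalue of $M$ with eigenspace $K$, and that the other eigenvalues are negative. Apply Lemma B.1 with $U=K$.

Finally, suppose $r=D$ and $S$ is symmetric. Assume that the tokens before $l>D$ converge exponentially, with limits $x_j^*$. Then $M=C_lS$, where $C_l=\sum_{j<l}b^*_{lj}x_j^*x_j^{*\top}$ is positive definite. So $M$ is similar to the symmetric matrix $C_l^{1/2}SC_l^{1/2}$. Apply Lemma B.1 with $U$ the top eigenspace of $M$. ∎

**Proof of Corollary 3.2.** If $p_1>0$, apply Theorem 3.1(i) with $k=1$. If $p_1<0$, then in both cases of the theorem the limit of $x_2$ is linearly independent of $x_1$. This proves (a).

For symmetric $S$, the vectors $u_j$ are pairwise $S$-orthogonal. If $p_1,\dots,p_j<0$, they span a negative definite subspace, so $j\le n_-$. Since $\min(L,r)>n_-$, part (b) follows. ∎

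### B.3 Channel-Dependent Gates

Write (1) as
$$\dot x_l=P_{x_l}\big(q(x_l)\Lambda(x_l)x_l+E(x_l)W_lS^\top x_l\big),\tag{11}$$
where $W_1=0$ and $W_{l+1}=E(x_l)W_l+\Lambda(x_l)x_lx_l^\top$. The matrix $W_l$ depends only on the earlier tokens.

**Proof of Theorem 3.3.** By (F2), $\zeta$ is an equilibrium of the first token. Since $\gamma\ne0$, the vector $\Lambda(\zeta)\zeta$ is parallel to $\zeta$. Thus $\alpha_d\cdot\zeta$ is constant on $J$, and
$$\Delta_d(\pm\zeta)=\Delta_m(\pm\zeta)\qquad(d\in J).\tag{12}$$

*Part (i).* If $x_2\to s\zeta$ with $s=\pm1$, then $(\zeta,s\zeta)$ is an equilibrium. Hence $[\Lambda(s\zeta)+E(s\zeta)\Lambda(\zeta)]\zeta$ is parallel to $\zeta$. By (12), $e^{-a_d\Delta_m(s\zeta)}$ is constant on $J$, and so is $a_d$.

*Part (ii), Step 1 (the limit equation).* Put $a=a_m$ and $w=S\zeta$. Assume that $x_j\to s_j\zeta$ for $j<l$. By (12), $W_l\to\kappa_l\zeta\zeta^\top$, where
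$$\kappa_2=\Delta_m(\zeta),\qquad \kappa_{j+1}=\Delta_m(s_j\zeta)+e^{-a\Delta_m(s_j\zeta)}\kappa_j.\tag{13}$$
In particular, $\kappa_l\ge f(-\rho)$. Set
$$g(y)=\kappa_le^{-a\Delta_m(y)},\qquad R(y)=\Lambda(y)-\Delta_m(y)I.$$
Since $P_yy=0$, equation (11) has the form (7), with $\Phi=(qRy+EW_lS^\top y)/g$. In the limit, $\Phi(\pi_*,y)=My+\Psi_1(y)+\Psi_2(y)$, where
$$M=\zeta w^\top,\qquad \Psi_1(y)=\frac{q(y)}{g(y)}R(y)y,\qquad \Psi_2(y)=(w\cdot y)\big(e^{-aR(y)}-I\big)\zeta.$$
Let $\Psi$ be the positively homogeneous extension of $(\Psi_1+\Psi_2)|_{\mathbb S}$. By (12), it vanishes on $\mathbb R\zeta$.

*Step 2 (the Lipschitz constant).* All estimates are on $\mathbb S$. Put $Q=\|S\|e^{af(\rho)}/f(-\rho)$. Since $0<f'<1$ and $|f''|\le1/4$, the diagonal entries $R_d$ of $R$ satisfy
$$|R_d|\le\varepsilon,\qquad |\nabla R_d|\le\varepsilon(1+\rho/4).$$
Also, $|q/g|\le Q$ and $|\nabla(q/g)|\le Q(2+a\rho)$. We have $|Ry|\le\varepsilon$, and the derivative of $y\mapsto R(y)y$ has norm at most $\varepsilon(2+\rho/4)$. Therefore
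$$|\Psi_1|+\|D\Psi_1\|\le Q\varepsilon(5+a\rho+\rho/4).$$
Next, $-R_d\le f(\rho)$. So $(e^{-aR}-I)\zeta$ has norm at most $a\varepsilon e^{af(\rho)}$, and its derivative has norm at most $a\varepsilon e^{af(\rho)}(1+\rho/4)$. Since $|w|\le\|S\|$ and $f(-\rho)<1$,
$$|\Psi_2|+\|D\Psi_2\|\le Q\varepsilon a(3+\rho/4).$$
At $z=|z|y$, the derivative of the extension is $v\mapsto\Psi(y)(y\cdot v)+D(\Psi_1+\Psi_2)(y)P_yv$. Adding the two bounds, the Euclidean Lipschitz constant of $\Psi$ is at most
$$5Q\varepsilon(1+a)(1+\rho).$$

*Step 3 (the gap condition).* Take $U=\mathbb R\zeta$ and $H=w^\perp$, with the Euclidean inner product on $H$. Then $\mu=\gamma$ and $\nu=0$. The sine of the angle between $U$ and $H$ is $\gamma/|w|$, so both projections have norm $|w|/\gamma$. Hence
$$|z|/2\le\|z\|_*\le(\|S\|/\gamma)\,|z|.$$
We may therefore take $\theta=10(\|S\|/\gamma)Q\varepsilon(1+a)(1+\rho)$. With this value, $2\theta<\gamma$ is exactly (5).

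Lemma B.1 gives $x_l\to\pm\zeta$ for almost every $x_l(0)$, exponentially if the earlier tokens converge exponentially. Induction and (F3) finish the proof. ∎

### B.4 The Critical Decay Rate

In this subsection $S=I$, $\alpha_d=\beta e_d$ and $a=a_m$.

**Lemma B.3.** *On $\mathcal O_m$, $x_1(t)\to e_m$ exponentially.*

*Proof.* Write $y=x_1$. The coordinates of $y$ keep their signs. For $d\ne m$, the ratio $\eta_d=y_d/y_m$ satisfies
$$\dot\eta_d=-\eta_d\big(f(\beta y_m)-f(\beta y_d)\big).$$
Thus $|\eta_d|$ is nonincreasing while $\eta_d<1$. It follows that $\eta_d\le\bar\eta<1$ for all time, with $\bar\eta=\max(0,\max_{d\neq m}\eta_d(0))$, and that $y_m\ge y_m(0)$. The bracket is therefore at least $\beta f'(-\beta)(1-\bar\eta)y_m(0)>0$. ∎

**Proof of Theorem 3.4.** Suppose the tokens before $l$ converge exponentially to $s_je_m$, with $s_1=1$. By (11), $y=x_l$ satisfies
$$\dot y=\nabla V(y)+\mathcal E(t,y),\qquad V(y)=\sum_d\int_0^{y_d}s\,\phi_d(s)\,ds,\tag{14}$$
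where $\nabla$ is the spherical gradient and
$$\phi_d(s)=f(\beta s)\quad(d\ne m),\qquad \phi_m(s)=f(\beta s)+\kappa_le^{-af(\beta s)}.$$
The error $|\mathcal E|$ is at most a constant times the distance of the earlier tokens from their limits.

The recursion (13) becomes
$$\kappa_2=f(\beta),\qquad \kappa_{j+1}=f(s_j\beta)+e^{-af(s_j\beta)}\kappa_j.$$
For $s_j=1$, it gives $\kappa_{j+1}\ge f(\beta)$. For $s_j=-1$, it is an increasing contraction whose fixed point is the second entry of the minimum in (6). Hence $\kappa_l\ge\kappa_*$ for every sign pattern, and $\inf_l\kappa_l=\kappa_*$ for the pattern $s_2=s_3=\dots=-1$.

Write $h=h_{\kappa_l}$. For $|y_m|<1$,
$$\dot y_m=y_m(1-y_m^2)\tilde h(y)+\mathcal E_m,\qquad \tilde h(y)=\phi_m(y_m)-\frac{\sum_{d\ne m}y_d^2f(\beta y_d)}{1-y_m^2}\ \ge\ h(y_m).\tag{15}$$
At $\pm e_m$, every eigenvalue of the linearization of $\nabla V$ equals $f(0)-\phi_m(\pm1)=-h(\pm1)$.

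*Part (i).* Here $h>0$ on $[-1,1]$. By (15), every critical point of $V$ other than $\pm e_m$ has $y_m=0$, and its linearization has the eigenvalue $\tilde h(y)>0$. The nonzero coordinates of such a point have equal values of $f(\beta y_d)$, so they are all equal. Thus $V$ has finitely many critical points.

From (14),
$$\frac{d}{dt}V(y)\ge\tfrac12|\nabla V|^2-\tfrac12|\mathcal E|^2.$$
So $\nabla V(y(t))$ is square integrable. It is also Lipschitz in $t$, and therefore tends to zero. The limit set of $y$ is connected, so $y$ converges to a single critical point.

If this point is not $\pm e_m$, then $(x_1,\dots,x_l)$ converges to one of finitely many equilibria that have a positive eigenvalue. By (F2), this happens only for a null set of prompts. Otherwise all eigenvalues at the limit are negative, including the eigenvalues $f(0)-f(\beta)$ of the first token, and the convergence is exponential. Induction on $l$ proves (i).

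*Part (ii).* Take the pattern $s_2=s_3=\dots=-1$. Since $\Theta(a)<0$, there is a smallest $l$ with $\min_s h_{\kappa_l}(s)<0$. Let $L\ge l$.

For $2\le j<l$, we have $h_{\kappa_j}\ge0$. Since $h_{\kappa_j}'(s)\to-\infty$ as $s\downarrow-1$, this forces $h_{\kappa_j}(-1)>0$. Hence $(e_m,-e_m,\dots,-e_m)$ is a linearly stable equilibrium of the first $l-1$ tokens. By (F2), there is $c>0$ such that, for every $\delta>0$, all initial values of these tokens in some neighborhood of it give
$$|\mathcal E(t,y)|\le\delta e^{-ct}\qquad(t\ge0,\ y\in\mathbb S).$$

Choose $s_0\in(-1,1)\setminus\{0\}$ with $h(s_0)<0$. If $h(0)<0$, choose it so that $h(-s_0)<0$ as well. Fix $d\ne m$, and on $\{y_d>0\}$ put
$$\eta(y)=\Big(\sum_{i\ne m,d}y_i^2\Big)^{1/2}\Big/\,y_d,$$
which is zero if $D=2$. When $\eta=0$, we have $\tilde h(y)=h(y_m)$. So we can fix $\eta_0\in(0,1)$ such that $\tilde h<0$ whenever $\eta\le\eta_0$ and $y_m=s_0$. If $h(0)<0$, we require the same for $y_m=-s_0$.

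Let $\mathcal R_t$ be the open region given by $y_d>0$, $\eta<\eta_0$ and
$$\begin{cases}|y_m|<|s_0|&\text{if }h(0)<0,\\ \sqrt\delta\,e^{-ct/2}<y_m/s_0<1&\text{if }h(0)\ge0.\end{cases}$$
On its closure, $y_d^2\ge(1-s_0^2)/2$. For small $\delta$, a trajectory cannot leave $\mathcal R_t$ through any face:

- On $\eta=\eta_0$, we have $\dot\eta\le\eta_0\big(f(\beta\eta_0y_d)-f(\beta y_d)\big)+O(\delta)<0$.
- On $|y_m|=|s_0|$, equation (15) and $\tilde h<0$ show that $|y_m|$ strictly decreases.
- On the moving face $\sigma:=y_m/s_0=\sqrt\delta\,e^{-ct/2}$, we have $|\mathcal E|\le\sigma^2$ and $|y_m|\le\sqrt\delta$. Since $h(0)\ge0$, equation (15) gives
$$\dot\sigma\ge\sigma(1-y_m^2)h(y_m)-\sigma^2/|s_0|>-c\sigma/2.$$

Take the first $l-1$ tokens in the neighborhood above, token $l$ in $\mathcal R_0$, and the later tokens arbitrary. After shrinking the neighborhood if necessary, these prompts form a nonempty open subset of $\mathcal O_m$. On it, $|x_l(t)\cdot e_m|<|s_0|<1$ for all $t\ge0$. ∎
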